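# Benign Loss Landscapes Can Have Exponentially Long Gradient Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree tensor networks (TTNs) have no spurious minimum-norm local minima for realizable targets, and their training difficulty has been attributed to very flat saddle points. Flatness concerns the speed of gradient flow, which can be changed by normalizing the gradient. We ask instead how *far* gradient flow travels. We show that a five-node TTN of bond dimension $2n+2$, trained from a scaled identity or orthogonal initialization, can travel a distance $\Omega(2^n/n)$ in both parameter space and function space. For deeper networks the same happens at polynomially small initialization scale. The target is realizable, fully observed, and has polynomially many entries. The network is a deep linear network with one extra leg, and without that leg the corresponding trajectories are short. The proof shows that the first feature a TTN learns can be made to perform local search on an arbitrary quartic form on the sphere. A further consequence is that TTN learning dynamics have no efficiently evaluable closed form unless $\mathsf{P}=\mathsf{PSPACE}$.

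## 1 Introduction

A landscape without bad local minima can still be hard to descend. Furman, Wäldchen, Bei and Hodgkinson [1] recently made this precise for tree tensor networks. For every realizable target, each minimum-norm local minimum of the square loss is global, and yet the model class contains parities, which are hard for statistical query algorithms. They propose degenerate saddles as the geometric source of the difficulty, and exhibit one of high order for parity.

There are two ways for gradient flow to take a long time: it can move slowly, or it can take a long route. The distinction matters when gradients are exact. A learning-rate schedule, or normalization of the gradient, changes the speed of the flow and leaves its route unchanged. If trajectories are short, normalization removes the delay caused by any saddle, however degenerate. This is the situation in the exact solutions of deep linear networks (DLNs) [2], and on natural trajectories past the parity saddle (Example 3.2). So we ask:

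*Are gradient trajectories in the benign landscape of a TTN short?*

We show that they need not be, even in a TTN that differs from a DLN by a single leg.

**Contributions.**

- **Trajectories can be exponentially long** (Theorem 4.1). This holds from two standard, target-independent initializations. The first is minimum norm, so the benign landscape theorem of [1] applies. From the second, the flow provably converges to a global minimum.
- **TTN training contains local search on arbitrary quartics** (Theorem 5.1). We give an explicit target for which the model stays close to rank one while its single feature climbs a prescribed quartic form from a prescribed starting point.
- **There is no efficient closed form for the dynamics** (Corollary 5.2). The conclusion of [1] suggests looking for a TTN analogue of the solutions in [2]. Any analogue that covers all targets is $\mathsf{PSPACE}$-hard to evaluate.

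> Flat directions can hide a short route to the optimum, while gradient flow follows an exponentially longer one. Rescaling time does not remove this obstruction.

## 2 Related Work

**Linear and tensor network dynamics.** Saxe et al. [2] solved DLN dynamics from aligned initializations, and Bartlett et al. [3] studied identity initialization. We use the conservation laws of [4, 5], extended to TTNs in [1]. It is well known that small initialization leads to a rank-one first stage, both for matrices [6, 7] and for tensors [8]. Yarotsky et al. [9] reduce the vanishing-initialization dynamics for diagonal targets to a greedy matching. Our interest is in how much can happen *within* the rank-one stage. This requires controlling that stage for exponentially long times.

**Path length.** Du et al. [10] construct functions on which gradient descent needs exponential time to pass a sequence of saddles. Murray et al. [11] show how normalization speeds up saddle escape. Gupta et al. [12] study path length under convexity and Polyak–Łojasiewicz conditions, with lower bounds of order about $\sqrt{\text{dimension}}$. Exponentially long descent paths are known for specially designed objectives, notably Nesterov's Chebyshev–Rosenbrock function [13, 14]. We borrow its angle-doubling idea. In our setting the objective cannot be designed freely: it is the Frobenius distance to a target, in a model that can represent every tensor of its size. We know of no earlier exponential length bound in this setting.

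**Computational hardness.** Best rank-one tensor approximation is NP-hard [15], and encoding a sum of squared quadratic forms as a three-way tensor is a familiar step in that literature. Prediction is known to be $\mathsf{PSPACE}$-hard for online gradient descent on adversarial data sequences [16] and for general polynomial vector fields [17]. Our reduction starts from iterated reversible circuits [18].

## 3 A Deep Linear Network with One More Leg

Fix a bond dimension $d\ge3$ and an arm depth $L\ge2$. Consider a path with $2L+1$ nodes, with an external leg at each end and a third external leg on the middle node. Write $G_k$ for the slices of the middle tensor along the third leg, where $k$ ranges over a finite set containing $0$. The represented tensor has slices

$$T_k(\theta)=A\,G_k\,B^\top,\qquad A=A_L\cdots A_1,\quad B=B_L\cdots B_1,$$

and all matrices are $d\times d$. Every target $T^*$ is realizable. We study gradient flow on

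$$\mathcal L(\theta)=\tfrac12\|T(\theta)-T^*\|_F^2 .$$

This is the population loss of [1] up to a constant factor, which does not affect trajectories. Lengths are measured in the Frobenius norm.

For a *gain* $0<\varepsilon<1$ and $\kappa\in\{0,1\}$, we initialize at

$$A_j=B_j=\varepsilon I,\qquad G_0=\kappa\varepsilon I,\qquad G_k=0\quad(k\neq0). \tag{1}$$

We call $\kappa=1$ the **identity initialization**. It is balanced, so the whole trajectory is minimum norm [1, Proposition 4.2 and Appendix F].

We call $\kappa=0$ the **orthogonal initialization**. Here each $A_j,B_j$ may be replaced by $\varepsilon$ times any orthogonal matrix, since an orthogonal change of gauge restores (1). Our results therefore hold for every draw of random orthogonal layers.

**Proposition 3.1.**

1. *From the orthogonal initialization, for every target, the flow converges to a global minimum and has length at most $\varepsilon^{-2L}\|T^*\|_F$.*
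2. *Suppose there is only one slice, so that the network is a DLN. If $\kappa=0$, or if the target is symmetric, then $T(\theta(t))$ has length at most $\sqrt d\,\|T^*-T(\theta(0))\|_F$, for every gain and depth.*

The proof is in Appendix C. A saddle of high order does not by itself produce a long trajectory, as the next example shows.

**Example 3.2 (Parity).** Take the parity network of [1, Section 5.2], with $N$ nodes, and let $\hat u_\pm=(1,\pm1)/\sqrt2$. Initialize every node at $a\,\hat u_+^{\otimes3}+b\,\hat u_-^{\otimes3}$ with $0<a,b<\sqrt2$. The flow preserves this form, and both coefficients solve $\dot x=x^{N-1}(2^{N/2}-x^N)$. As $b(0)\to0$, the trajectory spends arbitrarily long near the degenerate saddle $(a,b)=(\sqrt2,0)$. Its length is nevertheless at most $2\sqrt{2N}$, because $a$ and $b$ increase monotonically to $\sqrt2$.

## 4 Training Trajectories Can Be Exponentially Long

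> **Theorem 4.1.** *There are absolute constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$ and $L\ge2$. There is a rational target with $d=2n+2$, at most $n^C$ slices, and $d\le\|T^*\|_F^2\le d+2$, with the following property. For both initializations and every gain satisfying*
> $$e^{-n^2}\le\varepsilon\le n^{-C}\,4^{-n/(L-1)},$$
> *each of the curves $\theta(t)$ and $T(\theta(t))$ travels a distance at least $c\,2^n/n$ before the loss has decreased by $1$.*

The proof is in Appendix B. In particular, the normalized flow $\dot\theta=-\nabla\mathcal L/\|\nabla\mathcal L\|$ needs exponential time to remove a $\Theta(1/n)$ fraction of the loss. Two choices of parameters are worth recording.

- With $L=2$ the network has five nodes, and we may take $\varepsilon=2^{-3n}$. By Proposition 3.1, the total length from the orthogonal initialization is then $2^{\Theta(n)}$.
- With $L=n+1$, a polynomially small gain suffices.

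Short descent paths do exist. Our target has $T_0^*=I$. Starting from (1), raise the gain to $1$, and then move the middle tensor linearly to $T^*$. The loss never increases, and the path has length $O(\sqrt{Ld})$. The difficulty is not statistical either, since the target has polynomially many entries and all gradients are exact.

## 5 Where Does the Length Come From?

### 5.1 Training Performs Local Search on an Arbitrary Quartic

Let $Q_1,\dots,Q_m$ be symmetric $d\times d$ matrices with $\sum_k\|Q_k\|_F^2\le1$, and set

$$q(u)=\sum_{k=1}^m(u^\top Q_ku)^2 .$$

On the unit sphere, every quartic form has this shape after adding a constant and rescaling (Appendix B.2). Given orthonormal vectors $e_1,e_2,e_3$ and a small $\delta>0$, define

$$T_0^*=I,\qquad T^*_{-i}=\tfrac12\big(e_1e_{i+1}^\top-e_{i+1}e_1^\top\big)\ \ (i=1,2),\qquad T_k^*=\delta Q_k\ \ (1\le k\le m). \tag{2}$$

Each part of the target has one job. The identity slice rewards all features $uu^\top$ equally. The antisymmetric slices give $e_1$ a head start, and become invisible once the model's slices are multiples of $uu^\top$. The remaining slices add a small reward proportional to $q(u)$.

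We measure progress by the nondecreasing function

$$p(t)=\delta^{-2}\big(\|T^*\|_F^2-1-2\mathcal L(\theta(t))\big),$$

and write $\nabla_S$ for the gradient on the unit sphere.

> **Theorem 5.1.** *There is an absolute constant $C_0$ such that the following holds. Let $0<\omega\le\eta\le1$, and suppose*
> $$\delta\le(\eta/d)^{C_0L},\qquad \varepsilon^{L-1}\le\delta^8\omega^2,\qquad\log(1/\varepsilon)\le\delta^{-1/2}. \tag{3}$$
> *Train on the target (2) from either initialization. Then there are times $t_1\le t_2\le\varepsilon^{-2L}$ and a continuous path of unit vectors $u(t)$ on $[t_1,t_2]$ such that:*
>
> *(a) Throughout $[t_1,t_2]$, we have $\|T_0-uu^\top\|_F^2+\sum_{k\ne0}\|T_k\|_F^2\le\eta^2$ and $\|\nabla\mathcal L\|\le1/\delta$. Also $\|A_LA_L^\top-s\,uu^\top\|_{\rm op}\le\eta$, where $s=\|A_L\|_{\rm op}^2\in[\frac12,2]$.*
>
> *(b) At the start, $|u(t_1)-e_1|\le\eta$ and $p(t_1)\ge q(u(t_1))-\eta$.*
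>
> *(c) Throughout $[t_1,t_2]$, we have $q(u(t))\ge p(t)-\omega$.*
>
> *(d) At the end, $|\nabla_Sq(u(t_2))|\le\omega$ and $p(t_2)\ge q(u(t_2))-\omega$.*

The proof is in Appendix A. In words, the feature starts near $e_1$ and moves continuously to an approximate critical point of $q$, without letting $q$ fall more than $2\eta$ below its starting value. The network has the capacity to leave rank one at any moment, but its unused directions grow too slowly to interrupt the search.

### 5.2 The Gear Train Example

Consider complex numbers constrained by $|z_n|=1$ and $z_{j+1}=z_j^2$. The solutions form the curve $z_j=e^{i2^{j-1}\varphi}$, a train of gears in which each turns twice as fast as the previous one. Choose $q$ to penalize violations of the constraints and to give a small reward for $\operatorname{Re}z_1$. A local search starting at $\varphi=-\pi/2$ cannot leave the neighborhood of the curve, and cannot stop until $\varphi\approx0$. By then the last gear has made about $2^{n-3}$ revolutions. This is the construction behind Theorem 4.1.

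With more quadratic constraints, each revolution of the last gear applies a reversible circuit to a register of bits. This gives the following.

**Corollary 5.2.** *Fix $L=2$ and either initialization. Given a rational target, gain, time $t$ and accuracy, all written in binary, approximating $T(\theta(t))$ to that accuracy is $\mathsf{PSPACE}$-hard under polynomial-time Turing reductions.*

## 6 Conclusion

Slow motion near saddles is only part of the difficulty of training TTNs. Our construction does use flatness, to keep the model from finding the short route. The resulting obstruction, however, belongs to the trajectory as a curve and survives every change of time scale. It also limits what exact solutions can achieve: unless $\mathsf P=\mathsf{PSPACE}$, efficiently evaluable formulas from these initializations must restrict the target.

Our results concern continuous time, the initializations (1), and designed targets of growing bond dimension. We do not prove analogous bounds for Gaussian initialization, for large discrete steps, or for preconditioned methods. It also remains open whether a read-once Boolean formula, at bond dimension two, can force a long trajectory.

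## References

[1] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

[2] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[3] P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.

[4] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[5] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.

[6] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[7] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.

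[8] N. Razin, A. Maman, N. Cohen. Implicit regularization in tensor factorization. ICML, 2021.

[9] D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

[10] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[11] R. Murray, B. Swenson, S. Kar. Revisiting normalized gradient descent: fast evasion of saddle points. IEEE Trans. Automatic Control, 2019.

[12] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

[13] M. Gürbüzbalaban, M. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Analysis, 2012.

[14] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. Optimization Methods and Software, 2013.

[15] C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. J. ACM, 2013.

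[16] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT, 2019.

[17] O. Bournez. One polynomial field for every Euler step and the flow: polynomial dynamics for P and PSPACE. arXiv:2610.40025, 2026.

[18] D. Eppstein. The complexity of iterated reversible computation. arXiv:2112.11607.

[19] H. Federer. Curvature measures. Trans. AMS, 1959.

# Appendix

- **Appendix A** proves Theorem 5.1 by following the flow through three stages.
- **Appendix B** constructs the gear train and proves Theorem 4.1 and Corollary 5.2.
- **Appendix C** proves Proposition 3.1.

Unnumbered constants $c,C$, and those implicit in $O(\cdot)$, are absolute and may change between occurrences.

## A Training Performs Local Search

Set $K=C_1d^2/\eta$. We choose $C_1$ large, and then $C_0$ large in terms of $C_1$. By (3), $\delta$ is then smaller than any required quantity of the form $(dK)^{-CL}$, and $\varepsilon\le(\eta/d)^{8C_0}$.

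### A.1 Dynamics Near Rank One

Consider the map that exchanges $A_j$ with $B_j$ and sends $G_k$ to $\pm G_k^\top$, with the minus sign for $k<0$. It is an isometry that preserves the loss and fixes (1). Hence $B_j=A_j$ and $G_k^\top=\pm G_k$ at all times.

Write $R_k=T_k^*-T_k$. Since the loss decreases, $\|R\|_F\le\|T^*\|_F\le\sqrt{d+2}\le d$. Conservation of the balancedness defects [1, Appendix F] gives

$$A_{j+1}^\top A_{j+1}=A_jA_j^\top,\qquad S:=A_1^\top A_1=\lambda I+\sum_kG_kG_k^\top,\qquad\lambda=(1-\kappa^2)\varepsilon^2. \tag{4}$$

With $\Sigma=A_LA_L^\top$, it follows that $A^\top A=S^L$ and $AA^\top=\Sigma^L$. The flow equations give

$$\dot G_k=A^\top R_kA,\qquad\dot\Sigma=\sum_k\big(R_kT_k^\top+T_kR_k^\top\big).$$

Let $s\ge\sigma$ be the two largest eigenvalues of $S$, which are also those of $\Sigma$. If $w$ is a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$, then (4) gives $\sum_k|T_k^\top w|^2\le s^L\sigma^{L+1}$. The one-sided derivatives of $\sigma$ have the form $w^\top\dot\Sigma w$ for such $w$, so

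$$\dot\sigma\le2d\,s^{L/2}\sigma^{(L+1)/2}. \tag{5}$$

When $s>\sigma$, choose smooth unit top eigenvectors $z$ of $S$ and $u$ of $\Sigma$ with $Az=s^{L/2}u$. Define

$$x_k=z^\top G_kz,\qquad\tau_k=u^\top T_ku=s^Lx_k,\qquad r_k=u^\top R_ku,\qquad E_k=T_k-\tau_kuu^\top .$$

The numbers $x_k,\tau_k,r_k$ vanish for $k<0$. Moreover $r=\mu-\tau$, where $\mu_0=1$ and $\mu_k=\delta\,u^\top Q_ku$ for $k\ge1$. We write $x=(x_0,x_+)$ and note that $|x|^2\le s$.

**Lemma A.1.** *Suppose that $\lambda,\sigma\le\bar\sigma$, that $\nu:=\sqrt{d\bar\sigma/s}\le\frac14$, and that $|\tau|\le2$. Then $|x|^2\ge s/2$, and*

$$\|E\|_F\le2\sqrt d\,s^{L/2}\bar\sigma^{(L+1)/2}\le2\nu^3s^{L+1/2}, \tag{6}$$

$$\dot x=s^L\big(r+O(d\nu)\big),\qquad|\dot u|\le C\big(\delta|\tau|+d\|E\|_F\big)/s, \tag{7}$$

$$2\mathcal L=\|T^*\|_F^2-1-\delta^2q(u)+|r|^2+O(d\|E\|_F). \tag{8}$$

*Proof.* Let $P=I-zz^\top$ and $b_k=PG_kz$. By (4),

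$$\sum_k|b_k|^2\le\sum_k\|PG_k\|_F^2\le d\bar\sigma=\nu^2s.$$

Hence $|x|^2=s-\lambda-\sum_k|b_k|^2\ge s/2$. Next, $E_k=A(PG_k+zz^\top G_kP)A^\top$ and $\|AP\|_{\rm op}=\sigma^{L/2}$. This gives (6), where the last step uses $L\ge2$.

We have $\|\dot G\|_F\le ds^L$, so $\|\dot S\|_{\rm op}\le2ds^{L+1/2}$. As $s-\sigma\ge s/2$, this gives $|\dot z|\le4ds^{L-1/2}$. The formula for $\dot x$ now follows from $\dot x_k=s^Lr_k+2\langle\dot z,b_k\rangle$ for $k\ge0$.

Let $P'=I-uu^\top$. Then $|\dot u|\le2|P'\dot\Sigma u|/s$, and substituting $T_k=\tau_kuu^\top+E_k$ gives

$$P'\dot\Sigma u=\sum_k\tau_kP'T_k^*u+O(d\|E\|_F).$$

The terms with $k<0$ vanish because $\tau_k=0$, and the term $k=0$ vanishes because $T_0^*=I$. The rest of the sum has norm at most $\delta|\tau|$. This proves (7).

Finally,

$$\|R+E\|_F^2=\|T^*\|_F^2-2\langle\mu,\tau\rangle+|\tau|^2=\|T^*\|_F^2-|\mu|^2+|r|^2 .$$

Since $|\mu|^2=1+\delta^2q(u)$ and $\|E\|_F\le1$, we obtain (8). ∎

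### A.2 The Direction $e_1$ Is Selected

**Lemma A.2.** *There are an absolute constant $C_2\ge1$, independent of $C_1$, and a time $t_0\le2\varepsilon^{1-2L}$ at which*

$$\sigma\le C_2\varepsilon^2,\qquad\sqrt s\le2K\varepsilon,\qquad|x_0-K\varepsilon|+|x_+|\le C_2\varepsilon,\qquad|u-e_1|\le C_2/K .$$

*Proof.* Divide the parameters by $\varepsilon$ and multiply time by $\varepsilon^{2L-1}$, so that $\lambda=1-\kappa^2$. Write $\langle T,T^*\rangle=f_0+\delta f_1$, where $f_0$ collects the slices $k\le0$. The rescaled flow is

$$\dot\theta=\nabla f_0+\delta\nabla f_1-\varepsilon^{2L+1}\nabla\tfrac12\|T\|_F^2. \tag{9}$$

*The reference trajectory.* We first study $\dot\theta=\nabla f_0$. In an orthonormal basis extending $e_1,e_2,e_3$, its solution has $G_k=0$ for $k\ge1$, and

$$G_0=\operatorname{diag}(g_1,g_2,g_2,g_4,\dots,g_4),\qquad G_{-i}=y\,(e_1e_{i+1}^\top-e_{i+1}e_1^\top),$$

$$A_j=\operatorname{diag}(s_1,s_2,s_2,s_4,\dots,s_4)^{1/2}.$$

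Here $s_1=a_1^2+2y^2$, $s_2=a_2^2+y^2$ and $s_4=a_4^2$, with $a_i=(\lambda+g_i^2)^{1/2}\ge1$. The scalars solve

$$\dot g_i=s_i^L,\qquad\dot y=\tfrac12(s_1s_2)^{L/2},\qquad g_i(0)=\kappa,\quad y(0)=0 .$$

By comparison, $g_4\le g_2\le g_1$. Since $\dot y=\frac12\sqrt{\dot g_1\dot g_2}$, Cauchy–Schwarz gives $y^2\le a_1a_2/4$. So the solution exists until $g_1=K$, which takes time at most $\int_\kappa^\infty dg/(\lambda+g^2)<2$.

We claim that $g_2,g_4,y\le C$ throughout. Use $g_1$ as the independent variable, and set $\varrho=(s_2/s_1)^{L/2}\le s_2/s_1$. Then $dg_2/dg_1=\varrho^2$ and $dy/dg_1=\varrho/2$. Moreover,

$$\chi:=\frac{a_2}{a_1}-\varrho\ \ge\ \frac{a_2}{a_1}-\frac{s_2}{s_1}=\frac{(a_1a_2-y^2)(a_1-a_2)+y^2a_2}{a_1s_1}\ \ge\ \frac{y^2a_2}{a_1s_1}.$$

With $\Phi(g)=\int_g^\infty d\zeta/(\lambda+\zeta^2)$, we get

$$\frac{d}{dg_1}\big(\Phi(g_2)-\Phi(g_1)\big)=\frac1{a_1^2}-\frac{\varrho^2}{a_2^2}\ge\frac{\chi}{a_1a_2}\ge0 .$$

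On the interval $g_1\in[\kappa,\kappa+1]$ we have $a_1\le2$ and $s_1\le6$. Hence $\chi\ge y^2/12$ and $dy/dg_1\ge\frac14-\frac\chi2$ there. Either $\int\chi\ge\frac18$ over this interval, or $y\ge\frac1{16}$ on its second half. In both cases $\int\chi\ge c$. Therefore $1/g_2\ge\Phi(g_2)\ge c$ once $g_1\ge\kappa+1$, which bounds $g_2$ and $g_4$.

Now $dy/dg_1\le(C+y^2)/a_1^2$. Inserting $y^2\le Ca_1$ gives $y\le C\log(2+g_1)$. Inserting this improved bound gives $y\le C$, which proves the claim.

*Comparison with (9).* Within distance $1/L$ of the reference trajectory, every matrix factor has operator norm at most $(1+1/L)\sqrt{s_1}$. The function $f_0$ is a sum of three traces of products of $2L+1$ such factors and a fixed matrix of operator norm at most $1$. Hence $\|\nabla^2f_0\|_{\rm op}\le CLs_1^{L-1/2}$ there. The time integral of this bound is

$$CL\int_\kappa^K\frac{dg_1}{\sqrt{s_1}}\le CL\log K .$$

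In the same region, the last two terms of (9) have norm at most $\delta(dK)^{CL}$. By Grönwall's inequality, the two trajectories stay within $\delta(dK)^{CL}<1/L$ of each other until $g_1=K$. Let $t_0$ be this moment, in the original time scale.

At $t_0$, each of $A_1/\varepsilon$, $A_L/\varepsilon$ and $G_0/\varepsilon$ equals $Ke_1e_1^\top+O(1)$ in operator norm. The slices with $k\ge1$ have total Frobenius norm at most $\varepsilon$. Perturbation of singular values and vectors gives the stated bounds, after choosing the sign of $u$. ∎

### A.3 One Feature Grows

Set $\sigma_0=C_2\varepsilon^2$ and $\bar\sigma=16\sigma_0$. Define $D=\max(\sigma,\sigma_0)^{-(L-1)/2}$, and let $D_0=\sigma_0^{-(L-1)/2}$ be its value at $t_0$. Then $\sigma\le\bar\sigma$ whenever $D\ge D_0/4$, and (5) gives

$$\dot D\ge-(L-1)\,d\,s^{L/2}. \tag{10}$$

**Lemma A.3.** *There is a time $t_*\le t_0+\varepsilon^{1-2L}$ at which $|\tau|=\frac12$, $|r|^2\le\frac25$, $D\ge\frac34D_0$ and $|u-e_1|\le\eta/2$.*

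*Proof.* The conditions

$$D\ge D_0/4,\qquad x_0\ge K\varepsilon/2,\qquad|x_+|\le x_0/2,\qquad|\tau|\le\tfrac12$$

hold strictly at $t_0$. Consider the maximal interval from $t_0$ on which they hold. There $s\ge x_0^2$, so $x_0\le1$ and $\nu\le C\sqrt d\,\varepsilon/x_0$. In particular $d\nu\le C/C_1$, and Lemma A.1 applies. Since $\tau_+=s^Lx_+$, equation (7) gives

$$\dot x_0\ge s^L/3,\qquad\tfrac{d}{dt}|x_+|\le s^L\big(\delta+O(d\nu)\big)\le s^L/10 .$$

So the second and third conditions remain strict. Using $dt\le3\,dx_0/s^L$ in (10), the total decrease of $D$ is at most

$$3(L-1)d\int_{K\varepsilon/2}^\infty x^{-L}\,dx=3d\,(K\varepsilon/2)^{1-L}\le D_0/4 .$$

So the first condition also remains strict. The duration of the interval is at most $3\int_{K\varepsilon/2}^\infty x^{-2L}dx\le\varepsilon^{1-2L}$. It must therefore end at a time $t_*$ with $|\tau|=\frac12$.

At $t_*$ we have $\tau_0\ge1/\sqrt5$, and hence $|r|^2\le\frac54-\frac2{\sqrt5}+O(\delta)\le\frac25$. Finally, (6) and (7) give

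$$\int_{t_0}^{t_*}|\dot u|\,dt\le C\int(\delta+d\nu^3)\frac{dx_0}{x_0}\le C\delta\log\frac1\varepsilon+\frac{Cd^{5/2}}{K^3}\le\frac\eta4 .$$

Together with $C_2/K\le\eta/4$, this proves the last assertion. ∎

### A.4 The Model Remains Near Rank One

**Lemma A.4.** *Let $H=\delta^{-7}\omega^{-2}$. Throughout $[t_*,t_*+H]$, Lemma A.1 applies, $s\in[\frac12,2]$, $s^L\in[\frac14,3]$, $d\|E\|_F\le\delta^7\omega^2$, and*

$$\big|\,p-q(u)+|r|^2/\delta^2\,\big|\le\omega/4. \tag{11}$$

*Proof.* Consider the maximal initial subinterval on which $D\ge D_0/4$ and $\frac14\le|\tau|\le2$. There $s^{L+1/2}\ge|\tau|\ge\frac14$, so $s\ge\frac12$ and $\nu\le\frac14$. Lemma A.1 then gives $s^{L+1/2}\le2\sqrt2$, which proves the bounds on $s$. By (6) and (3),

$$d\|E\|_F\le d^{3/2}C^L\varepsilon^{L+1}\le\delta^7\omega^2,$$

so (8) yields (11).

Since the loss decreases and $0\le q\le1$, equation (8) also gives $|r|^2\le\frac25+O(\delta^2)\le\frac12$. As $1\le|\mu|\le1+\delta$, the bounds on $|\tau|$ remain strict. By (10), $D$ decreases by at most $2LdH\le2Ld\,\delta\,\varepsilon^{1-L}\le D_0/4$, so $D\ge D_0/2$. The subinterval is therefore all of $[t_*,t_*+H]$. ∎

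### A.5 Proof of Theorem 5.1

We work in $[t_*,t_*+H]$, where (11) gives (c) and $p\le2$. Since $z^\top\dot G_kz=s^Lr_k$, we have $\|\nabla\mathcal L\|\ge|r|/4$. Therefore

$$\dot p=\frac{2\|\nabla\mathcal L\|^2}{\delta^2}\ge\frac{|r|^2}{8\delta^2}\ge\frac{-p-1}8 .$$

As $p(t_*)\ge-\delta^{-2}$, we have $p\ge-2$ after a further time $16\log(1/\delta)$. From then on, $p$ can increase by at most $4$, and (11) gives $|r|\le2\delta$.

*The time $t_1$.* Within a further time $64/\eta$, there is a moment $t_1$ with $\dot p\le\eta/16$. There $|r|^2/\delta^2\le\eta/2$, so $p\ge q(u)-\eta$. By (7), $|\dot u|\le C\delta$. Hence $u$ moves by at most $C\delta(\log(1/\delta)+1/\eta)\le\eta/2$ between $t_*$ and $t_1$. This proves (b).

Part (a) follows from $|r|\le2\delta$, the bound on $E$, the inequality $\bar\sigma\le\eta$, and the fact that the gradient with respect to each node has norm at most $ds^L$.

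*The time $t_2$.* Within time $4\delta^{-4}\omega^{-2}$ after $t_1$, there is a moment $t_2$ with $\dot p\le\delta^4\omega^2$. The total time used since $t_*$ is less than $H$, and $t_2\le\varepsilon^{-2L}$. At $t_2$ we have $\|\nabla\mathcal L\|\le\delta^3\omega$ and $|r|\le4\delta^3\omega$. So (11) gives $p\ge q(u)-\omega$.

To bound $\nabla_Sq$, take a unit vector $w\perp u$ and set $\Omega=wu^\top-uw^\top$. Vary $(A_L,B_L)$ in the direction $(\Omega A_L,\Omega B_L)$, which has norm at most $3$. This infinitesimal rotation preserves $\|T\|_F$, so the derivative of the loss is

$$-\sum_k\langle T_k^*,\Omega T_k-T_k\Omega\rangle=-2\delta\sum_{k\ge1}\tau_k\,w^\top Q_ku+O(d\|E\|_F)=-\frac{\delta^2}2\langle\nabla q(u),w\rangle+O\big(\delta|r|+d\|E\|_F\big).$$

At $t_2$ the left side is at most $3\delta^3\omega$ in absolute value. Hence $|\langle\nabla q(u),w\rangle|\le C\delta\omega\le\omega$, which proves (d). ∎

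## B The Gear Train

Let $n\ge5$, and let $M$ be an integer with $2^{n-4}\le M\le2^{n-3}$. Let $\Pi$ be a circuit of $J$ Toffoli gates on $\ell$ bits, and let $a\in\{0,1\}^\ell$. Gate $g$ flips bit $i(g)$ when bits $i'(g)$ and $i''(g)$ both equal $1$. Set

$$N=n+J+\ell,\qquad\varphi_0=-2\pi M/2^{n-1}\in[-\pi/2,-\pi/4].$$

Theorem 4.1 needs only the case $J=\ell=0$.

### B.1 A Well-Conditioned Curve Cut Out by Quadrics

Split the unit circle into equal consecutive arcs $I_1,\dots,I_J$, starting at $1$. Choose a rational point $\zeta_g$ on the circle within $1/(10J)$ of the midpoint of $I_g$. Let $\vartheta=1/(C_3J^2)$, where $C_3$ is a large absolute integer.

Take complex unknowns $\xi=(z_j,b_g,c_g,w_i)$ and a real unknown $y$, subject to

$$z_{j+1}=z_j^2\quad(j<n),\qquad|z_n|^2=1, \tag{12}$$

$$b_g\big((1+\vartheta)\zeta_g-z_n\big)=-2\vartheta\zeta_g, \tag{13}$$

$$4c_g=(1-w_{i'(g)})(1-w_{i''(g)}),\qquad w_i^2=1+\sum_{g:\,i(g)=i}b_gc_g, \tag{14}$$

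$$1+y^2+|\xi|^2=\rho^2. \tag{15}$$

Here $\rho=O(\sqrt N)$ is an integer, chosen so that $\rho^2\ge|\xi|^2+2$ whenever all entries of $\xi$ have modulus at most $3$.

Split the equations into real and imaginary parts, and homogenize them by writing $u=u_0(1,y,\xi)\in\mathbb R^d$. This gives rational quadratic forms $F=(F_1,\dots,F_{d-2})$ with coefficients at most $N^C$, where $d=2n+4J+2\ell+2$. We write $Z_j=u_0z_j$ and $W_i=u_0w_i$ for the corresponding complex coordinates of $u$. We also set $\tilde F=(F,|u|^2-1)$ and $\psi=\arg Z_n$.

**Lemma B.1.** *There is a smooth covering map $\gamma$ from $\mathbb R$ onto an embedded closed curve $\mathcal Z\subset\{\tilde F=0\}$ such that:*

1. *At $\gamma(\varphi)$, we have $u_0=1/\rho$ and $Z_j=e^{i2^{j-1}\varphi}/\rho$.*
2. *At $\gamma(0)$, each $\rho W_i$ is within $\frac14$ of $(-1)^{\Pi^M(a)_i}$. The point $\gamma(\varphi_0)$ can be computed to $k$ bits in time $\operatorname{poly}(N,k)$.*
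3. *Within distance $N^{-C}$ of $\mathcal Z$, the Jacobian of $(\tilde F,\psi)$ has an inverse of norm at most $N^C$. In particular, $|\gamma'|\le2^nN^C$.*
4. *If $\Delta=|u-\gamma(\varphi)|\le N^{-C}$, then a unit vector $v\in\ker D\tilde F(u)$ has zero $u_0$-component, and its $Z_1$-component $v_1$ satisfies*
$$|\operatorname{Re}v_1|\ge2^{-n}N^{-C}\big(|\sin\varphi|-N^C\Delta\big).$$

*Proof.* By (13),

$$1+b_g=\frac{(1-\vartheta)\zeta_g-z_n}{(1+\vartheta)\zeta_g-z_n}.$$

On the unit circle this has modulus in $[\frac12,1]$. It winds once around the origin, since its zero lies inside the circle and its pole lies outside. Outside $I_g$ and at the endpoints of $I_g$, we have $|b_g|\le CJ\vartheta$. So as $z_n$ crosses $I_g$, a continuous branch of $\sqrt{1+b_g}$ goes from near $1$ to near $-1$.

Fix $z_n\in I_g$ and eliminate the variables $c$ from (14). If we drop all gates other than $g$, the system has $2^\ell$ explicit solutions. In each of them $w_i=\pm1$ for $i\ne i(g)$, $c_g\in\{0,1\}$, and $w_{i(g)}=\pm\sqrt{1+b_gc_g}$. Their Jacobians are triangular, with inverses of norm $O(1)$ in the maximum norm.

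On $\{\max_i|w_i|\le2\}$, the dropped terms and their derivatives are $O(J^2\vartheta)=O(1/C_3)$. By the contraction mapping theorem, the full system has a unique solution in a ball of absolute radius around each explicit one. This solution lies at distance $O(1/C_3)$, depends smoothly on $z_n$, and has a Jacobian with bounded inverse.

At the endpoints of the arcs, the explicit solutions are within $O(1/C_3)$ of sign vectors. By uniqueness, the solutions on adjacent arcs agree there. They therefore form a $2^\ell$-sheeted covering of the circle. Crossing $I_g$ flips the sign of $w_{i(g)}$ exactly when both controls are near $-1$. Thus one revolution of $z_n$ applies $\Pi$.

Define $\gamma$ by setting $z_j=e^{i2^{j-1}\varphi}$, following the sheet that encodes $a$ at $\varphi_0$, taking $y\ge1$, and setting $u_0=1/\rho$. The covering is finite, so $\gamma$ is periodic. Between $\varphi_0$ and $0$, the variable $z_n$ makes exactly $M$ revolutions. The contraction converges geometrically, so $\gamma(\varphi_0)$ is efficiently computable. This proves (1) and (2).

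For (3), append $\psi$ to the equations (12). The Jacobian of (12)–(15) is then block triangular, with four diagonal blocks and entries at most $N^C$. Each diagonal block has an inverse of norm at most $N^C$:

- For (12), the derivatives of $|z_n|^2$ and $\psi$ determine $dz_n$. We solve backwards for the other $dz_j$, dividing by $2z_j$ at each step.
- For (13), the block is diagonal, with entries of modulus at least $\vartheta$.
- For (14), this was shown above.
- For (15), the block is $2y\ge2$.

Passing to homogeneous coordinates costs a factor $N^C$. The bound extends to a neighborhood because second derivatives are at most $N^C$. This also shows that $\mathcal Z$ is embedded and that $\gamma$ is a covering. The bound on $\gamma'$ follows from $\psi=2^{n-1}\varphi$.

For (4), both $|u|^2$ and $|u|^2-\rho^2u_0^2$ have zero derivative along $v$, so the $u_0$-component of $v$ vanishes. Let $v_j$ be its $Z_j$-component. Then (12) gives $2Z_jv_j=u_0v_{j+1}$ and $v_n=i\varpi Z_n$, where $\varpi=d\psi(v)$. By (3), $|\varpi|\ge N^{-C}$. Hence

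$$v_1=i\varpi\,2^{1-n}Z_1\prod_{j<n}\frac{u_0Z_{j+1}}{Z_j^2}=\frac{\varpi\,2^{1-n}}\rho\big(ie^{i\varphi}+O(N^C\Delta)\big),$$

and we take real parts. ∎

### B.2 Local Search Follows the Curve

Let $h(u)=\rho^2u_0\operatorname{Re}Z_1\,|u|^2$, so that $h(\gamma(\varphi))=\cos\varphi$. For rational $0<\beta\le1$, set

$$q(u)=\alpha\big(\Lambda|u|^4-|F(u)|^2+\beta h(u)\big).$$

Here $\Lambda\le N^C$ is an integer bounding the sum of the absolute coefficients of $|F|^2$ and $h$, and $\alpha=(2(d+1)\Lambda)^{-2}$.

This quartic has the form required in Section 5.1. Each monomial can be written as

$$\pm u_iu_ju_ku_l=\tfrac12\big[(u_iu_j\pm u_ku_l)^2-u_i^2u_j^2-u_k^2u_l^2\big],$$

and the negative terms are absorbed by $\Lambda|u|^4=\Lambda\sum_{i,j}u_i^2u_j^2$. The same argument applies to any quartic form. A nonnegative rational weight $k/l=kl/l^2$ is a sum of $O(\log(2+kl))$ rational squares, by the binary expansion of $kl$. So rational matrices $Q_k$ can be found in polynomial time, and the choice of $\alpha$ ensures $\sum_k\|Q_k\|_F^2\le1$.

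Set $\eta=\alpha\beta/100$ and $\omega=2^{-n}\eta^2$. Using a rational Householder reflection, choose rational orthonormal $e_1,e_2,e_3$ with $|e_1-\gamma(\varphi_0)|\le\eta$. Take $\delta,\varepsilon$ satisfying (3), apply Theorem 5.1, and normalize progress as

$$\hat p(t)=\frac{p(t)-\alpha\Lambda}{\alpha\beta}.$$

**Lemma B.2.** *There is an absolute constant $C_4$ such that, if $\beta\le N^{-C_4}$, there is a continuous function $\varphi:[t_1,t_2]\to(-\frac{2\pi}3,\frac{2\pi}3)$ with*

$$|u(t)-\gamma(\varphi(t))|\le N^C\sqrt\beta,\qquad|\varphi(t_1)-\varphi_0|+|\varphi(t_2)|\le N^C\sqrt\beta .$$

*Moreover $\hat p(t_1)\le0.8$, $\hat p(t_2)\ge1-N^C\sqrt\beta$, and $\hat p(t)\le\cos\varphi(t)+N^C\sqrt\beta$ on $[t_1,t_2]$.*

*Proof.* We first describe a tube around $\mathcal Z$. Since $\tilde F$ is quadratic, Lemma B.1(3) shows that for $u',u''\in\mathcal Z$, the distance from $u''-u'$ to the tangent line at $u'$ is at most $N^C|u''-u'|^2$. Federer's criterion [19, Theorems 4.18 and 4.8] states that if this distance is always at most $|u''-u'|^2/(2r_0)$, then nearest-point projection onto $\mathcal Z$ is well defined and continuous at distances below $r_0$. So it is continuous on a tube of radius $N^{-C}$.

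The displacement of a point from its projection is normal to $\mathcal Z$. After shrinking the tube by a polynomial factor, unit vectors $u$ in it therefore satisfy

$$|F(u)|\ge N^{-C}\operatorname{dist}(u,\mathcal Z). \tag{16}$$

*The path stays in the tube.* The function $q$ is $4$-Lipschitz on the unit ball, and $|u(t_1)-\gamma(\varphi_0)|\le2\eta$. Parts (b) and (c) of Theorem 5.1, with the monotonicity of $p$, give $q(u(t))\ge q(\gamma(\varphi_0))-10\eta$. Since $\cos\varphi_0\ge0$, this implies

$$-|F(u(t))|^2+\beta h(u(t))\ge-\beta/10 .$$

Thus $|F(u(t))|\le N^C\sqrt\beta$ and $h(u(t))\ge-\frac1{10}$. By (16) and continuity, $u(t)$ never leaves the tube, and it stays within $N^C\sqrt\beta$ of $\mathcal Z$.

The projection of $u(t_1)$ is within $4\eta$ of $\gamma(\varphi_0)$. By Lemma B.1(3) and the inverse function theorem, it equals $\gamma(\varphi)$ for some $\varphi$ within $N^C\eta$ of $\varphi_0$. Lift the projected path from this value to obtain $\varphi(t)$. The bound on $h$ gives $\cos\varphi(t)>-\frac12$, so $|\varphi(t)|<\frac{2\pi}3$ by continuity.

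*The path reaches the end.* At $u(t_2)$, take $v$ as in Lemma B.1(4). It is tangent to the sphere, and $\langle\nabla q,v\rangle=\alpha\beta\rho^2u_0\operatorname{Re}v_1$. By Theorem 5.1(d),

$$|\sin\varphi(t_2)|\le N^C\Big(\sqrt\beta+\frac{2^n\omega}{\alpha\beta}\Big)\le N^C\sqrt\beta .$$

Since $|\varphi(t_2)|<\frac{2\pi}3$, the same kind of bound holds for $|\varphi(t_2)|$.

*Progress.* Theorem 5.1(c) gives $\hat p\le h(u)+\beta$ on $[t_1,t_2]$, and also $\hat p(t_1)\le\cos\varphi_0+0.09\le0.8$. For the lower bound, Lemma B.1(3) gives $\big|\nabla_S|F|^2\big|\ge N^{-C}|F|$ in the tube. So Theorem 5.1(d) implies $|F(u(t_2))|\le N^C\beta$, and then

$$\hat p(t_2)\ge h(u(t_2))-|F(u(t_2))|^2/\beta-\beta\ge1-N^C\sqrt\beta .\qquad∎$$

### B.3 Proof of Theorem 4.1

Take $J=\ell=0$ and $M=2^{n-3}$. Then $N=n$, $d=2n+2$ and $\varphi_0=-\pi/2$. Let $\beta=n^{-C_5}$ and $\delta=n^{-C_6L}$, choosing the absolute integers $C_5$ and then $C_6$ large. Since $\eta\ge n^{-O(1)}$, the first condition in (3) holds.

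For gains in the stated range, and a sufficiently large constant $C$ in the statement,

$$\varepsilon^{L-1}\le4^{-n}n^{-CL/2}\le\delta^8\,4^{-n}\eta^4=\delta^8\omega^2,\qquad\log(1/\varepsilon)\le n^2\le\delta^{-1/2}.$$

So all of (3) holds. The target (2) is rational, has $n^{O(1)}$ slices, and does not depend on $\varepsilon$ or $\kappa$.

By Lemma B.2, $\varphi(t_2)-\varphi(t_1)\ge1$. Hence $2^{n-1}\varphi(t)$ passes, in order, through at least $2^{n-3}$ consecutive multiples of $\pi$. At these times, consider the entry of $uu^\top$ indexed by $(u_0,\operatorname{Re}Z_n)$. It alternates between $\rho^{-2}$ and $-\rho^{-2}$, up to an error $n^{O(1)}\sqrt\beta$. By Theorem 5.1(a), the corresponding entries of $T_0$ and of $A_LA_L^\top$ alternate in sign, with magnitude at least $1/(4\rho^2)\ge c/n$.

Both matrices therefore travel a distance at least $c\,2^n/n$ during $[t_1,t_2]$. Since $\|A_L\|_{\rm op}\le\sqrt2$ on this interval, so does $A_L$, with a smaller constant. Finally, $p(t_2)\le2$ gives

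$$\mathcal L(\theta(0))-\mathcal L(\theta(t_2))\le\tfrac12+\delta^2<1 .\qquad∎$$

### B.4 Proof of Corollary 5.2

Computing $\Pi^M(a)$ from a Toffoli circuit $\Pi$, an input $a$, and an integer $M$ in binary is complete for $\mathsf{FP}^{\mathsf{PSPACE}}$ [18, Observation 9 and Theorem 3]. Given an instance with $M\ge2$, choose $n$ with $2^{n-4}\le M\le2^{n-3}$.

Set $\beta=(2^nN^{C_7})^{-8}$ for a large absolute integer $C_7$. Let $\delta$ be the largest power of $\frac12$ allowed by the first condition in (3), and let $\varepsilon=\delta^8\omega^2$. Since $\omega\ge\eta^3\ge\delta$, the remaining conditions in (3) hold. The target and the gain have polynomial bit length and can be computed in polynomial time.

The function $\hat p$ is nondecreasing on $[0,\infty)$, and an oracle for $T(\theta(t))$ evaluates it to any polynomial number of bits. By Lemma B.2, $\hat p$ crosses the band

$$\big[1-2\beta^{1/4},\,1-\beta^{1/4}\big],$$

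and every time at which it lies in this band belongs to $[t_1,t_2]$. By Theorem 5.1(a), its derivative there is at most $2^{\operatorname{poly}(N)}$. Bisection on $[0,\varepsilon^{-4}]$, aimed at the middle of the band, therefore finds such a time $t$ with polynomially many queries.

At this time $\cos\varphi(t)\ge1-3\beta^{1/4}$, so $|\varphi(t)|\le C\beta^{1/8}$. By Lemmas B.1(3) and B.2,

$$|u(t)-\gamma(0)|\le2^nN^C\beta^{1/8}=N^{C-C_7}.$$

By Lemma B.1(2) and Theorem 5.1(a), the entry of $T_0(\theta(t))$ indexed by $(u_0,\operatorname{Re}W_i)$ has magnitude at least $1/(2\rho^2)$ and sign $(-1)^{\Pi^M(a)_i}$. One more query reads off $\Pi^M(a)$. ∎

## C Proof of Proposition 3.1

(1) For $\kappa=0$ and any target, the conservation laws (4) hold on the $A$ arm, and they hold on the $B$ arm with $G_k^\top$ in place of $G_k$. Hence all singular values of $A$ and $B$ are at least $\varepsilon^L$, and

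$$\|\nabla\mathcal L\|\ge\|\nabla_G\mathcal L\|\ge\varepsilon^{2L}\|R\|_F .$$

This Polyak–Łojasiewicz inequality makes the loss decay exponentially. It also gives $\frac{d}{dt}\|R\|_F\le-\varepsilon^{2L}\|\dot\theta\|$, and integrating bounds the length, as in [12]. A trajectory of finite length converges, and its limit has zero loss.

(2) In both cases, orthogonal changes of basis and gauge make the target diagonal, with entries $\sigma_i$, while preserving (1). The flow then decouples as in [2]. Each diagonal entry $g$ of the middle layer solves the autonomous scalar equation

$$\dot g=(\lambda+g^2)^L\big(\sigma_i-g(\lambda+g^2)^L\big).$$

So the corresponding entry $g(\lambda+g^2)^L$ of $T$ moves monotonically toward $\sigma_i$ without passing it. Summing over $i$ and applying Cauchy–Schwarz gives the bound. ∎
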